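\documentclass[10pt,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\journal{}

\begin{document}
\begin{frontmatter}
\title{The equiangular algorithm without an inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The equiangular algorithm replaces linearly independent vectors $a_1,\dots,a_n$ of an inner product space by unit vectors with the same successive spans and a common cosine $\alpha\in(\frac{-1}{n-1},1)$. We extend it to every real normed space, with angles measured by the symmetrized semi-inner product. The interval for $\alpha$ stays the same, and any positive definite matrix of cosines may be prescribed. For a smooth norm, the resulting factorization $A=SR$ is unique once the diagonal of $R$ is positive. For a nonsmooth norm, the norming functionals are chosen together with the vectors. Each step is a strongly monotone equation, which we solve by an iteration with an explicit rate. We then prove the factorization for a general class of kernels. It follows that in $L_p$, $2\le p\le4$, one can instead prescribe the distances $\|s_i-s_j\|=d$, for any $0<d<(\frac{2n}{n-1})^{1/p}$, again uniquely. This distance form fails for every other $p\in(1,\infty)$.
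\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
The Gram-Schmidt (GS) algorithm turns linearly independent vectors $a_1,\dots,a_n$ of an inner product space into orthonormal vectors with the same successive spans. The main theorem of Sadeghi and Rivaz \cite[Theorem 2.1]{SR} replaces the right angle by any angle with cosine $\alpha\in(\frac{-1}{n-1},1)$. Given equiangular unit vectors $s_1,\dots,s_k$, the next one is the normalization of
\begin{equation}\label{euclid}
q_{k+1}+\frac{\sqrt k\,\alpha}{\sqrt{(1-\alpha)(1+k\alpha)}}\,\frac{s_1+\dots+s_k}{\|s_1+\dots+s_k\|},
\end{equation}
where $q_{k+1}$ is the next GS vector. This gives a factorization $A=SR$ with $R$ upper triangular. An equivalent recursion was found earlier by Sj\"odin \cite{Sjodin}. He also showed that the interval cannot be enlarged, and stated the result in \emph{distance form}: one can have $\|s_i\|=1$ and $\|s_i-s_j\|=d$ exactly when $0<d^2<\frac{2n}{n-1}$. In an inner product space, any positive definite Gram matrix $G$ can be reached just as easily, by multiplying the GS basis by the Cholesky factor of $G$.

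All these constructions use bilinearity. The GS and QR procedures known to us for general norms \cite{Atcheson,Nur} concern one-sided orthogonality, and do not produce a prescribed angle. The distance form with $d=1$ gives $n+1$ equidistant points, whose existence in every $n$-dimensional normed space is Petty's conjecture \cite{Petty}. Brass \cite{Brass} and Dekster \cite{Dekster} proved it for norms close to a Euclidean one. Recently Chalmers \cite{Chalmers1} proved it for subspaces of $L_p$, $2\le p\le4$, where he showed that every equilateral set extends to one with $n+1$ points (see the statement in \cite{Chalmers2}).

Our purpose is to remove the inner product from the theorem of \cite{SR,Sjodin}, in both forms.
\begin{enumerate}
\item[(i)] For the symmetrized angle defined below, the theorem holds in \emph{every} real normed space, on the whole interval $(\frac{-1}{n-1},1)$, and for every positive definite matrix of cosines. The factorization is unique if the norm is smooth and $R$ has positive diagonal. Otherwise the norming functionals are part of the output (Theorems \ref{main} and \ref{SRthm}).
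\item[(ii)] In $L_p$, $2\le p\le4$, the distance form holds, with uniqueness, for $0<d^p<\frac{2n}{n-1}$, and more generally for every distance matrix of strict $p$-negative type (Theorem \ref{Lp}). Sj\"odin's construction is the equiangular case with $p=2$, and Chalmers' theorem is the existence part for $d=1$. For every other $p\in(1,\infty)$ the result fails, already for $d=1$ (Theorem \ref{sharp}).
\end{enumerate}

All spaces are real. We write $\|\cdot\|$ for the norm of a space $X$, $|\cdot|$ for the Euclidean norm of $\R^k$, and $e$ for the vector of ones. For a list $S=[s_1,\dots,s_k]$ in $X$ and $c\in\R^k$, put $Sc=\sum c_is_i$. An \emph{SR factorization} of a linearly independent list $A=[a_1,\dots,a_n]$ is an identity $A=SR$ with $R\in\R^{n\times n}$ upper triangular. It is \emph{positive} if the diagonal of $R$ is positive. The $n\times n$ matrix $G_\alpha=(1-\alpha)I+\alpha ee^T$, $n\ge2$, is positive definite exactly when $\alpha\in(\frac{-1}{n-1},1)$.

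By the Hahn-Banach theorem, the set
\[
J(x)=\{f\in X^*:\ f(x)=\|x\|^2,\ \|f\|=\|x\|\}
\]
is nonempty. The space is \emph{smooth} if $J(x)$ is always a single point, as in $L_p$ for $1<p<\infty$. A \emph{marked vector} is a vector $x$ with a chosen $f_x\in J(x)$, its \emph{mark}. For marked vectors put
\begin{equation}\label{sip}
[x,y]=\tfrac12\big(f_x(y)+f_y(x)\big).
\end{equation}
This is the symmetric part of a semi-inner product in the sense of Lumer \cite{Lumer}. We have $[x,x]=\|x\|^2$ and $|[x,y]|\le\|x\|\|y\|$, so $\cos\theta=[x,y]/(\|x\|\|y\|)$ defines an angle between nonzero marked vectors. In a smooth space there is no choice of marks, and $\theta$ is the $g$-angle of Mili\v ci\'c \cite{Milicic}. In an inner product space it is the usual angle. We call $([s_i,s_j])$ the \emph{Gram matrix} of $S$. Although \eqref{sip} is not bilinear, this matrix retains one Euclidean property.

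\begin{proposition}\label{indep}
Let $s_1,\dots,s_k$ be unit vectors with marks $f_1,\dots,f_k$ and Gram matrix $G$. Then
\begin{equation}\label{identity}
c^TGc=\Big(\sum_i c_if_i\Big)(Sc)\qquad(c\in\R^k).
\end{equation}
If the eigenvalues of $G$ are at least $\mu>0$, then $\mu|c|/\sqrt k\le\|Sc\|\le\sqrt k\,|c|$. In particular, the $s_i$ are linearly independent.
\end{proposition}
\begin{proof}
Both sides of \eqref{identity} equal $\sum_{i,j}c_ic_jf_i(s_j)$. The norms of $\sum c_if_i$ and $Sc$ are at most $\sum|c_i|\le\sqrt k\,|c|$. Hence $\mu|c|^2\le\sqrt k\,|c|\,\|Sc\|$.
\end{proof}

The rest of the paper has three parts. Section \ref{algo} gives the algorithm in a normed space. Section \ref{kernel} proves the factorization for general kernels and shows that the main hypothesis is necessary in a precise sense. Section \ref{dist} applies this to distances in $L_p$. We first record two standard lemmas. The second is a finite-dimensional form of Minty's theorem \cite{Minty}.

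\begin{lemma}\label{dual}
If $f\in J(v)$ and $f'\in J(v')$, then $(f-f')(v-v')\ge(\|v\|-\|v'\|)^2$.
\end{lemma}
\begin{proof}
Expand the left side, and use that $f(v')$ and $f'(v)$ are at most $\|v\|\|v'\|$.
\end{proof}

\begin{lemma}\label{minty}
Let $T$ assign a nonempty convex set $T(w)\subseteq\R^k$ to each $w\in\R^k$. Suppose that $T$ has closed graph, is bounded on bounded sets, and is strongly monotone: for some $\sigma>0$,
\[
(w-w')^T(\tau-\tau')\ge\sigma|w-w'|^2\qquad\big(\tau\in T(w),\ \tau'\in T(w')\big).
\]
Then $0\in T(w)$ for exactly one $w$.
\end{lemma}
\begin{proof}
Uniqueness is immediate. Taking $w'=0$, we find $r>0$ such that $w^T\tau\ge1$ whenever $|w|\ge r$ and $\tau\in T(w)$. Let $M$ bound $T$ on the ball $|w|\le2r$, and put $\eta=\min(r/M,2/M^2)$. If $|w|\le r$, then $|w-\eta\tau|\le2r$. If $r\le|w|\le2r$, then $|w-\eta\tau|^2\le|w|^2-2\eta+\eta^2M^2\le|w|^2$. So $w\mapsto w-\eta T(w)$ maps this ball into itself. By Kakutani's theorem it has a fixed point, and there $0\in T(w)$.
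\end{proof}

\section{An algorithm for equiangular vectors in a normed space}\label{algo}
Let $S=[s_1,\dots,s_k]$ consist of unit vectors with marks $f_1,\dots,f_k$. Let $a\notin\spn S$ be the next input vector, and let $h\in\R^k$ hold the required cosines. In the equiangular case $h=\alpha e$. As in the GS algorithm, we look for the next vector in the direction of $v=a+Sw$. The errors in the $k$ angle conditions form the set
\begin{equation}\label{T}
T(w)=\Big\{\Big(\tfrac12\big(f_i(v)+f(s_i)\big)-h_i\|v\|\Big)_{i=1}^k:\ f\in J(v)\Big\},\qquad v=a+Sw.
\end{equation}
The following is our main theorem.

\begin{theorem}\label{main}
Let $X$ be any real normed space. Let $s_1,\dots,s_k$ be marked unit vectors with Gram matrix $G_k$, and let $a\notin\spn S$. Suppose that the eigenvalues of
\[
G_{k+1}=\begin{bmatrix}G_k&h\\h^T&1\end{bmatrix}
\]
are at least $\mu>0$. Then
\begin{equation}\label{mono}
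(w-w')^T(\tau-\tau')\ge\tfrac\mu2|w-w'|^2\qquad\big(\tau\in T(w),\ \tau'\in T(w')\big),
\end{equation}
and $0\in T(w_*)$ for exactly one $w_*$. With $v_*=a+Sw_*$, the unit vector $s_{k+1}=v_*/\|v_*\|$ has a mark for which
\[
[s_i,s_{k+1}]=h_i\qquad(i=1,\dots,k).
\]
No other unit vector of the form $Sz+ta$ with $t\ge0$ has such a mark.
\end{theorem}
\begin{proof}
Let $\tau,\tau'$ come from $f\in J(v)$ and $f'\in J(v')$. Put $b=w-w'$ and $\delta=\|v\|-\|v'\|$. Then $v-v'=Sb$, so \eqref{identity} and Lemma \ref{dual} give
\begin{align*}
2b^T(\tau-\tau')&=\Big(\sum_ib_if_i\Big)(Sb)+(f-f')(v-v')-2\delta\,b^Th\\
&\ge b^TG_kb+\delta^2-2\delta\,b^Th
=\begin{bmatrix}b\\-\delta\end{bmatrix}^TG_{k+1}\begin{bmatrix}b\\-\delta\end{bmatrix}\ge\mu|b|^2.
\end{align*}
This is \eqref{mono}.

The set $T(w)$ depends only on the restrictions of the functionals to the finite-dimensional space $Y=\spn(s_1,\dots,s_k,a)$. By the Hahn-Banach theorem, the restrictions of the elements of $J(v)$ are exactly the $f\in Y^*$ with $f(v)=\|v\|^2$ and $\|f\|\le\|v\|$. These conditions are convex in $f$ and closed in $(v,f)$, and they bound $f$. Hence Lemma \ref{minty} applies and gives $w_*$. If $f\in J(v_*)$ produces the zero in \eqref{T}, then $f/\|v_*\|$ is the required mark of $s_{k+1}$.

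Conversely, let $x=Sz+ta$, $t\ge0$, be a marked unit vector with $[s_i,x]=h_i$ for all $i$. The list $[S,x]$ has Gram matrix $G_{k+1}$, so $t>0$ by Proposition \ref{indep}. Since $J(x/t)=J(x)/t$, we get $0\in T(z/t)$. Thus $z/t=w_*$ and $x=s_{k+1}$.
\end{proof}

In an inner product space with $G_{k+1}=G_\alpha$, uniqueness shows that $s_{k+1}$ is the normalization of \eqref{euclid}. In general, repeating the step gives a factorization.

\begin{theorem}\label{SRthm}
Let $a_1,\dots,a_n$ be linearly independent in a real normed space $X$, and let $G$ be positive definite with unit diagonal; for instance, $G=G_\alpha$ with $\alpha\in(\frac{-1}{n-1},1)$. Then there is a positive SR factorization $A=SR$, together with marks, for which $S$ has Gram matrix $G$. If $X$ is smooth, it is unique, and there are exactly $2^n$ SR factorizations with Gram matrix $G$, one for each choice of signs on the diagonal of $R$.
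\end{theorem}
\begin{proof}
Take $s_1=a_1/\|a_1\|$ with any mark. Apply Theorem \ref{main} successively with $a=a_{k+1}$ and the leading principal submatrices of $G$. It gives $a_{k+1}=\|v_*\|s_{k+1}-\sum_{i\le k}(w_*)_is_i$, which is the next column of $A=SR$. If $X$ is smooth, the marks are determined by the vectors, so each step is forced. Replacing $a_k$ by $-a_k$ gives the other sign of the $k$th diagonal entry.
\end{proof}

By \cite{Sjodin}, no larger interval for $\alpha$ works for all norms. For $0\le\alpha<1$ the process can be continued along an infinite linearly independent sequence. By Proposition \ref{indep}, the condition number of $S:\ell_2^n\to\spn A$ is at most $n/\lambda_{\min}(G)$, whatever the norm and the input.

The vector $w_*$ can be computed by the usual iterations for strongly monotone equations, with the decreasing steps of Robbins and Monro or the constant step of Zarantonello.

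\begin{proposition}\label{rate}
In the setting of Theorem \ref{main}, let $w_0=0$ and $w_{j+1}=w_j-\eta_j\tau_j$, where $\tau_j\in T(w_j)$ is arbitrary.
\begin{enumerate}
\item[(a)] If $\eta_j=4/(\mu(j+j_0))$ with $j_0=\lceil64k^2/\mu^2\rceil$, then for $j\ge1$
\[
\|a+Sw_j-v_*\|\le\frac{16k^2\|a\|}{\mu^2\sqrt j}.
\]
\item[(b)] If $J$ is single-valued and $L$-Lipschitz, and $\eta_j=2\mu/(k(L+3))^2$, then
\[
|w_j-w_*|^2\le\Big(1-\frac{\mu^2}{k^2(L+3)^2}\Big)^j|w_*|^2.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\varepsilon_j=|w_j-w_*|$. Note that $\mu\le1$ and $|h_i|\le1$. By \eqref{mono},
\begin{equation}\label{rec}
\varepsilon_{j+1}^2\le(1-\mu\eta_j)\varepsilon_j^2+\eta_j^2|\tau_j|^2.
\end{equation}

(a) Each entry of $\tau_j$ is at most $2\|a+Sw_j\|\le2(\|v_*\|+\sqrt k\,\varepsilon_j)$ in absolute value. So $|\tau_j|^2\le8k\|v_*\|^2+8k^2\varepsilon_j^2$. Put $m=j+j_0$ and $C=128k^2\mu^{-2}(|w_*|^2+\|v_*\|^2)$. Then $8k^2\eta_j^2\le2/m$, and \eqref{rec} gives
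\[
\varepsilon_{j+1}^2\le(1-2/m)\varepsilon_j^2+C/m^2.
\]
Since $\varepsilon_0^2\le C/j_0$ and $(m-1)/m^2\le1/(m+1)$, induction gives $\varepsilon_j^2\le C/(j+j_0)$. Proposition \ref{indep}, applied to $a=\|v_*\|s_{k+1}-Sw_*$, shows that $|w_*|^2+\|v_*\|^2\le(k+1)\|a\|^2/\mu^2$. Hence $C\le256k^3\|a\|^2/\mu^4$. Finally, $\|a+Sw_j-v_*\|\le\sqrt k\,\varepsilon_j$.

(b) Each entry of $T$ is a $\frac{L+3}2$-Lipschitz function of $v$. So $|\tau_j|\le\frac{k(L+3)}2\varepsilon_j$, and we substitute this in \eqref{rec}.
\end{proof}

Algorithm \ref{EA} collects these steps for a smooth norm. For a nonsmooth norm, Proposition \ref{rate}(a) still approximates the next vector, but we do not claim that it finds the mark.

\begin{algorithm}
\caption{Equiangular algorithm for a smooth norm. The input consists of linearly independent $a_1,\dots,a_n$ and $\alpha\in(\frac{-1}{n-1},1)$.}\label{EA}
\begin{algorithmic}[1]
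\STATE $s_1=a_1/\|a_1\|$
\FOR{$k=1:n-1$}
\STATE $\mu=\min(1-\alpha,\,1+k\alpha)$;\quad $j_0=\lceil64k^2/\mu^2\rceil$;\quad $v_0=a_{k+1}$
\FOR{$j=0,1,2,\dots$}
\STATE $v_{j+1}=v_j-\frac{4}{\mu(j+j_0)}\sum_{i=1}^k\big([s_i,v_j]-\alpha\|v_j\|\big)s_i$
\ENDFOR
\STATE $s_{k+1}=\lim_jv_j/\|v_j\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{example}
In $\ell_3^3$ the mark of a unit vector $x$ is $(x_i|x_i|)_i$. Take $A=I$ and $\alpha=3/8$. Let $\beta^3=7/8$, and let $r>0$ solve $r+r^2=4/7$. Then
\[
S=\begin{bmatrix}1&1/2&1/2\\0&\beta&r\beta\\0&0&\beta(1-r^3)^{1/3}\end{bmatrix}
\approx\begin{bmatrix}1&0.5&0.5\\0&0.9565&0.3886\\0&0&0.9346\end{bmatrix}.
\]
Indeed $[s_1,s_2]=[s_1,s_3]=\frac12(\frac12+\frac14)$ and $[s_2,s_3]=\frac18+\frac7{16}(r+r^2)$. \hfill$\lozenge$
\end{example}

The next two examples explain the form of Theorem \ref{SRthm}.

\begin{example}
The symmetrization in \eqref{sip} cannot be dropped. In $\ell_p^3$, $1<p<\infty$, take $A=I$ and $\alpha<0$, and require $f_i(s_j)=\alpha$ for $i<j$. Up to signs of coordinates, $s_1=(1,0,0)$, $s_2=(\alpha,t,0)$ and $s_3=(\alpha,y,z)$, where $|y|\le t$ and $t^p=1-|\alpha|^p$. The equation $f_2(s_3)=\alpha$ reads $|\alpha|^p+t^{p-1}y=\alpha$, and so forces $|\alpha|+2|\alpha|^p\le1$. This is false for $p=3/2$ and $\alpha=-4/9\in(-\frac12,1)$. Exchanging vectors and marks shows that the opposite equations $f_j(s_i)=-4/9$, $i<j$, have no solution in $\ell_3^3$ for $A=I$. \hfill$\lozenge$
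\end{example}

\begin{example}
For a nonsmooth norm the marks cannot be fixed in advance. In $\ell_1^2$, give each unit vector $y$ the mark $(\operatorname{sgn}y_1,\operatorname{sgn}y_2)$. Then $[(1,0),y]=\frac12(y_1+\operatorname{sgn}y_1)$ never equals $1/4$. \hfill$\lozenge$
\end{example}

\section{Factorizations for general kernels}\label{kernel}
To treat distances we need kernels that are not homogeneous in each variable. Let $V$ be a real vector space. A \emph{kernel} is a symmetric function $\Gamma:V\times V\to\R$ that is continuous on finite-dimensional subspaces. We write $\Gamma(S)$ for the matrix $(\Gamma(s_i,s_j))$, and $\Gamma(S,x)$ for the column $(\Gamma(s_i,x))$.

\begin{definition}
A kernel $\Gamma$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $Sc=0$ implies $c^T\Gamma(S)c\le0$, for every finite list $S$;
\item[(A2)] $2\Gamma(x,y)\le\Gamma(x,x)+\Gamma(y,y)$ for all $x,y$;
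\item[(A3)] $\Gamma(x,x)\to\infty$ as $x\to\infty$ in any finite-dimensional subspace. \hfill$\lozenge$
\end{enumerate}
\end{definition}

For example, \eqref{sip} is admissible in a smooth space. By (A1), a list with positive definite $\Gamma(S)$ is linearly independent.

\begin{theorem}\label{step}
Let $\Gamma$ be admissible, $S=[s_1,\dots,s_k]$ with $k\ge0$, and $a\notin\spn S$. Suppose that
\[
G_{k+1}=\begin{bmatrix}\Gamma(S)&h\\h^T&\rho\end{bmatrix}
\]
is positive definite. Then exactly one vector $x=Sz+ta$ with $t>0$ satisfies $\Gamma(S,x)=h$ and $\Gamma(x,x)=\rho$.
\end{theorem}
\begin{proof}
Put $G=\Gamma(S)$, and let $\mu$ be the least eigenvalue of $G_{k+1}$. If $x-y=Sb$, apply (A1) to $[S,x,y]$ with coefficients $(b,-1,1)$. Together with (A2), this gives
\begin{equation}\label{mono2}
2b^T\big(\Gamma(S,x)-\Gamma(S,y)\big)\ge b^TGb\ge\mu|b|^2.
\end{equation}
So for each $t\ge0$, Lemma \ref{minty} gives a unique $z(t)$ such that $x(t)=Sz(t)+ta$ satisfies $\Gamma(S,x(t))=h$. Applying \eqref{mono2} to $Sz(t)+t'a$ and $x(t')$, we get
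\[
|z(t)-z(t')|\le\tfrac2\mu\big|\Gamma(S,Sz(t)+t'a)-h\big|.
\]
The right side tends to $0$ as $t'\to t$. Thus $\phi(t)=\Gamma(x(t),x(t))$ is continuous. By (A3), $\phi(t)\to\infty$ as $t\to\infty$. With $z=z(0)$, apply (A1) to $[S,x(0)]$ with coefficients $(z,-1)$. This yields
\[
\phi(0)\le2z^Th-z^TGz<\rho,
\]
where the last inequality holds because $G_{k+1}$ is positive definite. Hence $\phi(t)=\rho$ for some $t>0$.

Now let $x$ and $y$ be two solutions. Then $y=Sb+\lambda x$ with $\lambda>0$, and $\Gamma(x,y)\le\rho$ by (A2). Applying (A1) to $[S,x,y]$ with coefficients $(b,\lambda,-1)$, we obtain
\[
0\ge b^TGb+2(\lambda-1)b^Th+(\lambda^2+1)\rho-2\lambda\Gamma(x,y)
\ge\begin{bmatrix}b\\\lambda-1\end{bmatrix}^TG_{k+1}\begin{bmatrix}b\\\lambda-1\end{bmatrix}.
\]
Therefore $b=0$, $\lambda=1$ and $y=x$.
\end{proof}

\begin{corollary}\label{fact}
Let $\Gamma$ be admissible, and let $A=[a_1,\dots,a_n]$ be linearly independent. For every positive definite $G$ there is exactly one positive SR factorization $A=SR$ with $\Gamma(S)=G$. The list $S$ depends continuously on $G$.
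\end{corollary}
\begin{proof}
Existence and uniqueness follow from Theorem \ref{step} by induction. Let $G^{(m)}\to G$, with all these matrices positive definite. By (A3), the corresponding lists $S^{(m)}$ are bounded. Any limit point has the form $S=AU$, where $U$ is upper triangular with nonnegative diagonal, and satisfies $\Gamma(S)=G$. By (A1), $U$ is invertible. So $S$ is the list that belongs to $G$.
\end{proof}

Admissibility is preserved when we add a Euclidean summand, that is, when we pass to the kernel $\Gamma_m((x,y),(x',y'))=\Gamma(x,x')+y^Ty'$ on $V\oplus\R^m$. If this stability is required, then (A1) cannot be weakened.

\begin{proposition}
If $\Gamma$ is a kernel and the conclusion of Theorem \ref{step} holds for every $\Gamma_m$, then $\Gamma$ satisfies (A1).
\end{proposition}
\begin{proof}
Suppose that $\sum_{i=1}^mc_ix_i=0$ and $c^THc>0$, where $H=(\Gamma(x_i,x_j))$. We may assume that $c_m\ne0$. Let $P$ be the orthogonal projection onto $c^\perp$. Since $H$ is positive on the kernel of $P$, the matrix $H+M^2P$ is positive definite for large $M$. Let $y_i$ be the $i$th column of $MP$, and put $u_i=(x_i,y_i)$. Then $(\Gamma_m(u_i,u_j))=H+M^2P$. The list $S=[u_1,\dots,u_{m-1}]$ is linearly independent, $u_m=Sz_0$ for some $z_0$, and $a=(0,c)\notin\spn S$.

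For $x=Sz+ta$, define $\Psi(z,t)=(\Gamma_m(S,x),\Gamma_m(x,x))\in\R^m$. Let $U$ be the open set of pairs $(h,\rho)$ that border $\Gamma_m(S)$ to a positive definite matrix. By hypothesis, $\Psi$ maps the open set $W=\Psi^{-1}(U)\cap\{t>0\}$ bijectively onto $U$. By invariance of domain, this map is a homeomorphism. Now $\Psi(z_0,0)\in U$. So $(z_0,t)\in W$ for small $t>0$, and the images of these points converge in $U$ as $t\to0$. Hence $(z_0,t)$ converges in $W$, which is absurd.
\end{proof}

\section{Equidistant unit vectors in $L_p$}\label{dist}
In this section we use the kernel
\[
\Gamma^{(p)}(x,y)=\tfrac12\big(\|x\|^p+\|y\|^p-\|x-y\|^p\big)
\]
on a real space $L_p$, over any measure. For unit vectors, $\Gamma^{(p)}(x,y)=\alpha$ means $\|x-y\|^p=2(1-\alpha)$. If $s_0=0$ and $c_0=-\sum_{i\ge1}c_i$, then
\begin{equation}\label{schoen}
c^T\Gamma^{(p)}(S)c=-\tfrac12\sum_{i,j\ge0}c_ic_j\|s_i-s_j\|^p.
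\end{equation}
The next lemma is the classical fact that $|t|^p$ is conditionally positive definite of order two; see \cite{Micchelli}. The same range of $p$ occurs in the upper bound for equilateral sets in $\ell_p^n$ \cite{Ge,Swanepoel}.

\begin{lemma}\label{cpd}
Let $2\le p\le4$. If real numbers $c_i,t_i$ satisfy $\sum c_i=\sum c_it_i=0$, then $\sum_{i,j}c_ic_j|t_i-t_j|^p\ge0$. Consequently $\Gamma^{(p)}$ is admissible on $L_p$.
\end{lemma}
\begin{proof}
For $2<p<4$, a change of variable gives
\[
|t|^p=C_p\int_0^\infty\big(\cos tu-1+\tfrac12t^2u^2\big)u^{-1-p}\,du,\qquad C_p>0.
\]
The hypotheses give $\sum c_ic_j=\sum c_ic_j(t_i-t_j)^2=0$. So the sum in the lemma equals
\[
C_p\int_0^\infty\Big|\sum_jc_j\exp(\mathrm it_ju)\Big|^2u^{-1-p}\,du\ge0.
\]
The endpoints $p=2,4$ follow by continuity. Applying this inequality pointwise and using \eqref{schoen} gives (A1). Conditions (A2) and (A3) are clear.
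\end{proof}

A symmetric array $(d_{ij})_{0\le i,j\le n}$ of nonnegative numbers with zero diagonal has \emph{strict $p$-negative type} if $\sum c_ic_jd_{ij}^p<0$ for all $c\ne0$ with $\sum c_i=0$.

\begin{theorem}\label{Lp}
Let $2\le p\le4$, let $a_1,\dots,a_n\in L_p$ be linearly independent, and let $(d_{ij})$ have strict $p$-negative type. Then there is exactly one positive SR factorization $A=SR$ with
\[
\|s_i\|=d_{0i},\qquad\|s_i-s_j\|=d_{ij}\qquad(1\le i,j\le n),
\]
and $S$ depends continuously on $(d_{ij})$. If $k<n$, any $s_1,\dots,s_k$ that satisfy these equations can be continued by exactly two vectors $s_{k+1}$ in each $(k+1)$-dimensional subspace containing them. For $n\ge2$, this applies in particular to $\|s_i\|=1$ and $\|s_i-s_j\|=d$ $(i\ne j)$ whenever $0<d^p<\frac{2n}{n-1}$.
\end{theorem}
\begin{proof}
The equations say that $\Gamma^{(p)}(S)=G$, where $G_{ij}=\frac12(d_{0i}^p+d_{0j}^p-d_{ij}^p)$. As in \eqref{schoen}, strict $p$-negative type means that $G$ is positive definite. Apply Lemma \ref{cpd} and Corollary \ref{fact}. For the continuation, apply Theorem \ref{step} to $a$ and to $-a$, and note that (A1) excludes a solution in $\spn(s_1,\dots,s_k)$. In the last case $G=G_\alpha$ with $\alpha=1-d^p/2$.
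\end{proof}

Thus every metric space of strict $p$-negative type on $n+1$ points embeds isometrically in every $n$-dimensional subspace of $L_p$, $2\le p\le4$. For $p>2$ we do not claim that the upper limit on $d$ is exact.

Continuity allows us to run the fixed point argument of Brass and Dekster \cite{Brass,Dekster} near any of these subspaces, and not only near Euclidean space.

\begin{corollary}
Let $2\le p\le4$ and $n\ge2$, and let $a_1,\dots,a_n\in L_p$ be linearly independent. Let $N$ be a norm on their span with $N(x)\le\|x\|\le D\,N(x)$, where $D^p<\frac{n+1}{n-1}$. Then there is a positive SR factorization with $N(s_i)=N(s_i-s_j)=1$ for all $i\ne j$.
\end{corollary}
\begin{proof}
Let $K$ be the cube of symmetric arrays $(\omega_{ij})_{0\le i\ne j\le n}$ with entries in $[1,D^p]$. Let $c\ne0$ and $\sum c_i=0$. The sum of the positive products $c_ic_j$ with $i\ne j$ equals $\frac12(\sum|c_i|)^2-|c|^2$, which is at most $\frac{n-1}2|c|^2$. So for $\omega\in K$,
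\[
\sum_{i\ne j}c_ic_j\omega_{ij}\le-|c|^2+(D^p-1)\tfrac{n-1}2|c|^2<0.
\]
Theorem \ref{Lp} gives vectors $s_i$, continuous in $\omega$, with $s_0=0$ and $\|s_i-s_j\|^p=\omega_{ij}$. The map $\omega\mapsto(\omega_{ij}/N(s_i-s_j)^p)$ sends $K$ continuously into itself. At a fixed point, given by Brouwer's theorem, $N(s_i-s_j)=1$ for all $i\ne j$.
\end{proof}

\begin{example}
The exponent may vary from point to point. Let $p(\cdot)$ be measurable with values in $[2,4]$, and put $F(x)=\int|x(\omega)|^{p(\omega)}d\omega$. By the pointwise inequality of Lemma \ref{cpd}, the kernel $\frac12(F(x)+F(y)-F(x-y))$ is admissible. The unit sphere of the Luxemburg norm of $L_{p(\cdot)}$ is $\{F=1\}$. So Corollary \ref{fact} with $G=G_{1/2}$ gives $n+1$ equidistant points in every $n$-dimensional subspace of $L_{p(\cdot)}$. \hfill$\lozenge$
\end{example}

It remains to show that the range of $p$ is exact. For $1<p<2$ and for $p>4$, some $\ell_p^n$ contain more than $n+1$ equidistant points \cite{Swanepoel,Xiong}. We need instead an affinely independent equilateral set that cannot be continued. The idea of joining two simplices with a common centre is borrowed from \cite{Swanepoel,SV}.

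\begin{theorem}\label{sharp}
Let $1<p<2$ or $4<p<\infty$. In some $\ell_p^N$ there are linearly independent vectors $s_1,\dots,s_k,a$ with $\|s_i\|=\|s_i-s_j\|=1$ for $i\ne j$, such that no unit vector in $\spn(s_1,\dots,s_k,a)$ is at distance $1$ from all the $s_i$.
\end{theorem}
\begin{proof}
\emph{Step 1: the inequality of Lemma \ref{cpd} fails.} For a finitely supported signed measure $\nu$ on $\R$, put $E(\nu)=\iint|s-t|^p\,d\nu(s)\,d\nu(t)$. The measure $\nu_L=\delta_{-L}-2\delta_0+\delta_L$ has mass and first moment zero. If $p<2$, then $E(\nu_1)=2^{p+1}-8<0$. If $p>4$ and $L>1$, then
\[
E(\nu_L-r\nu_1)=(2^{p+1}-8)(L^p+r^2)-4r\big((L+1)^p+(L-1)^p-2L^p-2\big).
\]
For $r=\lfloor L^{p/2}\rfloor$, the two terms have orders $L^p$ and $L^{3p/2-2}$. So the expression is negative for large $L$.

In both cases we have a measure with integer weights, mass and first moment zero, and $E<0$. After normalization and translation, its positive and negative parts are probability measures with mean zero. They are the empirical measures of vectors $x,y\in\R^m$, and $m$ can be taken even and arbitrarily large. Put $M(x,y)=m^{-2}\sum_{i,j}|x_i-y_j|^p$ and $\kappa=\frac m{m-1}$. Then $M(x,x)+M(y,y)-2M(x,y)$ is negative and independent of $m$. Fix an even $m\ge4$ so large that
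\begin{equation}\label{neg}
\kappa\big(M(x,x)+M(y,y)\big)<2M(x,y).
\end{equation}

\emph{Step 2: blocks.} Let $\xi,\zeta\in\R^m$ have coordinate sums zero. On the set of pairs $(\pi,\pi')$ of permutations of $\{1,\dots,m\}$, with the uniform probability, define
\[
u_i(\pi,\pi')=\xi_{\pi(i)},\qquad v_i(\pi,\pi')=\zeta_{\pi'(i)}\qquad(i=1,\dots,m).
\]
Call this family $B(\xi,\zeta)$. It satisfies $\sum u_i=\sum v_i=0$, $\|u_i\|^p=M(\xi,0)$ and $\|v_i\|^p=M(\zeta,0)$. Moreover $\|u_i-v_j\|^p=M(\xi,\zeta)$ for all $i,j$, while for $i\ne j$
\[
\|u_i-u_j\|^p=\kappa M(\xi,\xi),\qquad\|v_i-v_j\|^p=\kappa M(\zeta,\zeta).
\]
All these quantities add under $\ell_p$-direct sums. When $\|u_i-u_j\|=\|v_i-v_j\|$, we call $\|u_i-u_j\|^p-\|u_i-v_j\|^p$ the \emph{defect} of the family.

For $x'=(1,-1,0,\dots,0)$, the ratio $M(x',x')/M(x',0)$ is $2+(2^p-4)/m$. For a vector $y'$ with $m/2$ entries $1$ and $m/2$ entries $-1$, it is $2+(2^p-4)/2$. These ratios differ. So we can rescale $y'$ to get $M(x',x')=M(y',y')$ and $M(x',0)\ne M(y',0)$. We now have three families with $\|u_i-u_j\|=\|v_i-v_j\|$:
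\begin{enumerate}
\item[(I)] $B(x,y)\oplus B(y,x)$, with $\|u_i\|=\|v_i\|$ and, by \eqref{neg}, negative defect;
\item[(II)] $B(x',x')$, with $\|u_i\|=\|v_i\|$ and positive defect;
\item[(III)] $B(x',y')$, with $\|u_i\|^p-\|v_i\|^p=\varepsilon\ne0$.
\end{enumerate}

\emph{Step 3: the configuration.} Add to (III) a fixed multiple of (I) that makes the defect negative. For $\beta\in(0,1)$, add the positive multiple of (II) that makes the defect equal to $\beta^p$. Let $u_i,v_i$ denote this direct sum, and put $d=\|u_1-u_2\|$. Then $d$ stays bounded as $\beta\to0$, and $\|u_i\|^p-\|v_i\|^p=\varepsilon$. Let $b$ and $a$ be the unit vectors of two new coordinates. The $2m$ points $u_i$ and $v_i+\beta b$ are at mutual distance $d$.

These points are affinely independent. Indeed, suppose that $\sum\lambda_iu_i+\sum\lambda_i'(v_i+\beta b)=0$ and $\sum\lambda_i+\sum\lambda_i'=0$. The coordinate $b$ gives $\sum\lambda_i'=0$, and so $\sum\lambda_i=0$. Averaging over $\pi'$ in (II) gives $\sum\lambda_ix'_{\pi(i)}=0$ for all $\pi$. So the $\lambda_i$ are equal, hence zero. The same holds for the $\lambda_i'$.

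\emph{Step 4: there is no further point.} Suppose that $z=\sum\lambda_iu_i+\sum\lambda_i'v_i+\theta b+ta$ is at distance $d$ from all $2m$ points. Fix $i\ne j$. Composing $\pi$ with the transposition $(i\,j)$ in every block is a linear isometry. It exchanges $u_i$ and $u_j$, and fixes the other $u_l$, all $v_l$, $b$ and $a$. Write
\[
z-\tfrac12(u_i+u_j)=z_0+r(u_i-u_j),\qquad r=\tfrac12(\lambda_i-\lambda_j),
\]
so that $z_0$ is fixed by the isometry. The function $\psi(s)=\|z_0+s(u_i-u_j)\|^p$ is then even and strictly convex. Since $\psi(r-\frac12)=d^p=\psi(r+\frac12)$, we get $r=0$. So all $\lambda_i$ are equal, and likewise all $\lambda_i'$. Hence $z=\theta b+ta$, and
\[
\|u_1\|^p+|\theta|^p+|t|^p=d^p=\|v_1\|^p+|\theta-\beta|^p+|t|^p.
\]
It follows that $|\theta|,|\theta-\beta|\le d$ and $|\varepsilon|=\big||\theta|^p-|\theta-\beta|^p\big|\le pd^{p-1}\beta$. This is false for small $\beta$.

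For such a $\beta$, translate $u_1$ to the origin and divide by $d$. The other $2m-1$ points are the required $s_1,\dots,s_k$. The ambient space is $L_p$ of a finite set, so it is isometric to some $\ell_p^N$.
\end{proof}

\section{Conclusion}
With the symmetrized angle, the equiangular algorithm and the SR factorization exist in every real normed space for all $\alpha\in(\frac{-1}{n-1},1)$, and the positive factorization is unique for smooth norms. Bilinearity is replaced by the weaker condition (A1). The same condition gives the distance form in $L_p$ for $2\le p\le4$, and no other exponent in $(1,\infty)$ allows it. For $2<p\le4$, the exact upper limit on the common distance of $n$ vectors remains to be determined.

\end{document}
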